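# The exact trade-off between acceleration and switching robustness for differentiable consensus protocols

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how fast a consensus-based algorithm can be on a fixed network if it must also withstand changes of topology. Agents may have unlimited memory. They observe the network only through weighted averages, and their updates are differentiable at agreement. For symmetric consensus matrices with spectral gap at least γ, we find the exact frontier between the worst-case rates on fixed and on switching networks. For small γ, the best memoryless rate can be doubled on fixed networks with arbitrarily little loss under switching. The largest factor compatible with stability under switching is asymptotically 4, and it is π²/4 if the network may disconnect. Linear protocols with long messages approach all these limits. A Newton-Raphson consensus built on them approaches the stable part of the frontier for smooth, strongly convex scalar costs. On a ring of N identical agents, averaging takes Θ(N + N²/log Γ) rounds if rewiring the ring may amplify errors by at most Γ ≥ 2.**

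***Index Terms*— distributed optimization, consensus algorithms, switching topologies, acceleration, fundamental limits, Newton-Raphson methods**

## I. Introduction

A distributed optimization algorithm should be fast while the communication network stays unchanged, and it should remain stable when links fail or agents move. Since agents are usually not told about distant changes, one set of update rules has to serve both purposes.

Zanella, Varagnolo, Cenedese, Pillonetto and Schenato met this tension when they introduced Newton-Raphson consensus (NRC) [1]. On a fixed ring, their method was slower than the Alternating Direction Method of Multipliers (ADMM). They argued that it would compensate on time-varying networks, because it communicates only through consensus steps.

Their comparison raises a question. Could a better use of consensus steps deliver both properties, or does tolerance to switching force slowness *even when no switching occurs*?

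### A. Previous work

The relevant results concern acceleration on fixed graphs, lower bounds, and acceleration under restricted changes.

On a fixed graph with spectral gap γ, memory improves the rate of averaging from order γ to order √γ [2], [3], [4]. This gives averaging in a number of rounds linear in the number of agents [5], and optimal first-order optimization methods [6]. The multivariable NRC [7] and gradient tracking on time-varying graphs [8] use unaccelerated consensus steps.

Olshevsky and Tsitsiklis [9] proved that smooth averaging rules need order N² rounds on a line when each agent keeps a single scalar. By [5], this bound fails when memory is allowed. Kovalev et al. [10] and Metelev et al. [11] showed that acceleration is impossible along suitably chosen time-varying sequences of graphs. Those bounds concern the rate *during* switching. They leave room for an algorithm that is accelerated on fixed graphs and merely slows down on changing ones.

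Sufficient conditions for Chebyshev iterations to converge under switching are given in [4]. Dvinskikh et al. [12] obtain acceleration when the network varies slowly or its changes are detected. The preprint [13] studies how realizations of the Chebyshev polynomial respond to time-varying perturbations. In centralized optimization, a related conflict between acceleration and oracle errors is proved in [14]. We know of no earlier determination of the fixed-network rates that are compatible with a prescribed behavior under arbitrary switching.

### B. Contribution

We study protocols that interact through symmetric consensus matrices and are differentiable at agreement. Their memory, message length and dependence on time are unrestricted. Robustness is measured by the amplification of small disagreements.

- Theorem 4 gives the exact frontier between fixed-network and switching rates, for every spectral gap.
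- Theorem 5 treats networks that may disconnect, as they do under asynchronous gossip. The best fixed-network rate compatible with stability is then (π²/2 + o(1))γ as γ → 0.
- Proposition 7 shows that a variant of NRC approaches the stable part of the frontier for scalar strongly convex costs with bounded, Lipschitz second derivatives.
- Theorem 8 restores a quadratic lower bound on the ring of [1], for identical agents with arbitrary memory. It requires only bounded amplification when the network switches between two wirings of that ring.

Several of our tools are classical: polar forms and de Casteljau's recursion [15], Chebyshev expansions in the manner of Carne [16], the logarithmic integral [17], the windows of van der Maas [18], and the exponential weights of Combes and Thomas [19]. All proofs are in the Appendix.

## II. Problem formulation

There are $N\ge2$ agents with private costs $f_i:\mathbb R\to\mathbb R$. They seek the minimizer $x^*$ of $\bar f=\frac1N\sum_i f_i$. We write $J=\frac1N\mathbb 1\mathbb 1^T$, and norms are Euclidean unless otherwise indicated.

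For $0\le\gamma<1$, let $\mathcal P_\gamma$ be the set of symmetric stochastic matrices $P$ such that the eigenvalues of $I-P$ on $\mathbb 1^\perp$ lie in $[\gamma,1]$. The upper endpoint is a normalization, since agents can replace $P$ by $(I+P)/2$. The class $\mathcal P_0$ includes the identity and the pairwise gossip matrices. Round $k$ uses a matrix $P(k)$, whose entries are not disclosed to the agents. We put $L(k)=I-P(k)$.

Our lower bounds use only the costs $f_i(x)=\frac12(x-b_i)^2$, for which $x^*\mathbb 1=J\mathbf b$. On these costs, a consensus-based algorithm has the form

$$
\xi_i(0)=\iota_i(b_i),\qquad
\xi_i(k)=\Phi_{i,k}\Big(\xi_i(k-1),\ \sum_jP_{ij}(k)\,\xi_j(k-1)\Big),\qquad
x_i(k)=o_{i,k}(\xi_i(k)). \tag{1}
$$

The states have any finite dimension, which may grow with $k$. Nonlinear messages are covered by including them in the state.

**Definition 1.** Protocol (1) is *regular* if, for $\mathbf b=0$, all agents have a common state at each time and the maps in (1) are differentiable along this trajectory. It is *anonymous* if the maps do not depend on $i$.

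Every linear protocol is regular, and so is every anonymous protocol with differentiable maps. Examples are NRC, gradient tracking, and their momentum and Chebyshev variants.

The *gain* after $T$ rounds is

$$
G\big(P(1),\dots,P(T)\big)=\limsup_{\mathbf b\to0}\frac{\|\mathbf x(T)-J\mathbf b\|}{\|\mathbf b\|}.
$$

For a linear protocol this is the usual worst-case relative error. We say that a protocol has, on $\mathcal P_\gamma$,

- *static rate* $r$ if $G\le Ce^{-rT}$ for all constant sequences in $\mathcal P_\gamma$;
- *switching rate* $s$ if $G\le Ce^{-sT}$ for all sequences in $\mathcal P_\gamma$.

The constant $C$ may be arbitrarily large, but it must not depend on $T$ or on the sequence. A negative $s$ allows exponential growth.

For $\gamma>0$, two reference values are

$$
\eta=\log\frac{1+\sqrt\gamma}{1-\sqrt\gamma},\qquad
s_0=\log\cosh\eta=\log\frac{1+\gamma}{1-\gamma}.
$$

Chebyshev iteration has static rate $\eta\sim2\sqrt\gamma$. The memoryless iteration $\mathbf x\leftarrow\mathbf x-\frac2{1+\gamma}L(k)\mathbf x$ has both rates equal to $s_0\sim2\gamma$.

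A function is *multiaffine* if it is affine in each argument separately. Let $\Pi_\lambda=I-\lambda(I-J)$, which belongs to $\mathcal P_\gamma$ for $\lambda\in[\gamma,1]$.

**Lemma 2.** For a regular protocol, the Jacobian $W=\partial\mathbf x(T)/\partial\mathbf b$ at $\mathbf b=0$ is multiaffine in $P(1),\dots,P(T)$, and $\|W-J\|\le G$. The multiaffine function

$$
w(\lambda_1,\dots,\lambda_T)=1-N\,W_{12}(\Pi_{\lambda_1},\dots,\Pi_{\lambda_T}) \tag{2}
$$

satisfies $w(0,\dots,0)=1$ and $|w|\le NG(\Pi_{\lambda_1},\dots,\Pi_{\lambda_T})$ on $[0,1]^T$. If the protocol is anonymous, $W$ is a fixed scalar linear combination of $I$ and the time-ordered products of $L(k)$ over distinct times.

## III. The trade-off on connected networks

On a fixed network, the response of a linearized protocol is a polynomial. Under switching it is a multiaffine function whose diagonal is that polynomial. We therefore ask which polynomials have a small multiaffine extension.

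The answer depends on their growth in the complex plane, relative to

$$
|1-\ell|+|\ell|=\cosh(\operatorname{Im}t),\qquad \ell=\sin^2(t/2). \tag{3}
$$

To realize a real polynomial $q$ of degree at most $T$, write it in the Bernstein basis,

$$
q(\ell)=\sum_{j=0}^T\beta_j\binom Tj\ell^j(1-\ell)^{T-j},
$$

and run the following procedure. Each round sends at most $T+1$ numbers per agent.

**Algorithm 1** (Bernstein block)

*(parameters)*

1. $T$, a shift $a\in[0,1)$, and a polynomial $q$ of degree at most $T$ with $q\big({-a}/(1-a)\big)=1$.

*(initialization)*

2. Set $\mathbf v^0(0)$ equal to the input and $\mathbf v^j(0)=0$ for $1\le j\le T$. By convention $\mathbf v^{-1}=0$.

*(main algorithm)*

3. For $k=1,\dots,T$, with $\Lambda(k)=(L(k)-aI)/(1-a)$, compute
$$\mathbf v^j(k)=(I-\Lambda(k))\,\mathbf v^j(k-1)+\Lambda(k)\,\mathbf v^{j-1}(k-1).$$
4. Return $\sum_j\beta_j\mathbf v^j(T)$.

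**Lemma 3.**

(a) If $w$ is multiaffine and $|w|\le K$ on $\{0,1\}^T$, then $|w(\ell,\dots,\ell)|\le K(|1-\ell|+|\ell|)^T$ for all $\ell\in\mathbb C$.

(b) If $q$ has degree at most $T$, $0<\omega\le1$, and $|q(\ell)|\le K(|1-\ell|+\omega|\ell|)^T$ on $\mathbb C$, then $|\beta_j|\le eK\sqrt{j+1}\,\omega^j$.

(c) The input-output matrix $W$ of Algorithm 1 satisfies $WJ=JW=J$. On a fixed network, $W=q(\Lambda)$. For every sequence in $\mathcal P_a$, $\|W-J\|\le\|\beta\|$.

Part (c) does not require the matrices to commute. So the necessary condition (a), which comes from switching between two values, is sufficient against all switching, up to a factor polynomial in $T$.

The best choice of $q$ turns out to be a Chebyshev polynomial of degree about $\mu T$, spread over $T$ rounds. Its cost under switching is measured by

$$
H(\mu)=\sup_{y\ge0}\{\mu y-\log\cosh y\}
=\tfrac12\big[(1+\mu)\log(1+\mu)+(1-\mu)\log(1-\mu)\big]. \tag{4}
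$$

On $[0,1]$ we have $\mu^2/2\le H(\mu)\le\mu^2$, and $H(1)=\log2$.

**Theorem 4.** Let $N\ge2$ and $0<\gamma<1$.

(i) If a regular protocol has static rate $r$ and switching rate $s$ on $\mathcal P_\gamma$, then there is $\mu\in[0,1]$ such that

$$
r\le\mu\eta,\qquad s\le\mu\eta-H(\mu). \tag{5}
$$

(ii) If both inequalities are strict for some $\mu\in[0,1]$, then the rates $(r,s)$ are attained by repeating one Bernstein block. This protocol is linear and anonymous, has finite memory, and does not depend on $N$.

The function $\mu\eta-H(\mu)$ is concave, with maximum $s_0$ at $\mu=\tanh\eta$. Hence the frontier is the curve

$$
s=r-H(r/\eta),\qquad \eta\tanh\eta\le r\le\eta.
$$

The table lists three of its points. The last column evaluates the formulas at the gap $\gamma=\sin^2(\pi/30)$ of the 30-agent ring in [1].

| Point of the frontier | $s$ | $r$ as $\gamma\to0$ | Error factor per round, fixed / switching |
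|---|---|---|---|
| Best switching rate | $s_0$ | $\sim4\gamma$ | 0.958 / 0.978 |
| Limit of stability | $0$ | $\sim8\gamma$ | 0.918 / 1 |
| Chebyshev rate | $\eta-\log2$ | $\sim2\sqrt\gamma$ | 0.811 / 1.62 |

Two consequences hold without any asymptotics. First, $s\ge0$ forces $r\le2\eta^2$. Second, if $\gamma<1/9$, every regular protocol with the Chebyshev static rate has exponentially large gain under switching.

For time-invariant protocols with finite memory and $C^2$ maps, Lyapunov stability is enough for the first conclusion. Suppose the common state is an equilibrium that is stable under every periodic sequence in $\{\Pi_\gamma,\Pi_1\}$. Then every product of the two state Jacobians has spectral radius at most one. By the Berger-Wang theorem [20], a finite set of matrices with this property has products of subexponential norm. The proof of (i) switches only between these two matrices, so it again gives $r\le2\eta^2$.

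## IV. Networks that may disconnect

Ordinary consensus never increases the disagreement, whichever links are active. It also converges whenever the graphs are connected over bounded time windows. These properties are what make asynchronous implementations possible, and the next theorem gives their price.

**Theorem 5.** Let $N\ge2$, $\gamma>0$ and $\theta=\arcsin\sqrt\gamma<1$.

(i) Suppose a regular protocol has static rate $r$ on $\mathcal P_\gamma$, and its worst gain over sequences of length $T$ in $\mathcal P_0$ is at most $e^{o(T)}$. Then

$$
r\le\frac{\pi^2}{2}\,\frac{\theta^2}{1-\theta^2}.
$$

(ii) For each $c_0<\pi^2/2$ and all sufficiently small $\gamma$, there is a Bernstein block, independent of $N$, whose repetition has the following properties.

- It has static rate $c_0\gamma$ on $\mathcal P_\gamma$.
- Its output error $\|\mathbf x-J\mathbf b\|$ is nonincreasing for every sequence in $\mathcal P_0$.
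- It converges exponentially along every sequence in $\mathcal P_0$ for which there are $B$ and $c>0$ with $\sum_{k=n+1}^{n+B}L(k)\succeq c(I-J)$ for all $n$.

Under these requirements, unlimited memory improves the memoryless rate by the asymptotic factor $\pi^2/4\approx2.47$, and by no more.

## V. Newton-Raphson consensus on the frontier

Theorem 4(i) limits every optimization method that is regular on quadratic costs. We now show that a larger class of costs allows the same rates.

**Assumption 6.** Each $f_i''$ is Lipschitz, and $0<\underline h\le f_i''\le\overline h$ on $\mathbb R$.

As in [1], put $g_i(x)=f_i''(x)x-f_i'(x)$ and $h_i(x)=f_i''(x)$. We replace the consensus steps of NRC by a Bernstein block, whose matrix in iteration $n$ is $W_n$. We also replace its fixed damping by a bound on the step, which eventually becomes inactive.

**Algorithm 2** (NRC with Bernstein blocks)

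*(parameters)*

1. A Bernstein block and a step bound $\delta>0$.

*(initialization)*

2. Set $\mathbf x(0)=\mathbf y(0)=\mathbf z(0)=0$. Read $\mathbf g(\mathbf x(-1))$ and $\mathbf h(\mathbf x(-1))$ as zero.

*(main algorithm, for $n=0,1,\dots$)*

3. $\mathbf y(n+1)=W_n\big[\mathbf y(n)+\mathbf g(\mathbf x(n))-\mathbf g(\mathbf x(n-1))\big]$.
4. $\mathbf z(n+1)=W_n\big[\mathbf z(n)+\mathbf h(\mathbf x(n))-\mathbf h(\mathbf x(n-1))\big]$.
5. Let $x_i(n+1)$ be the point of $[x_i(n)-\delta,\,x_i(n)+\delta]$ closest to $y_i(n+1)/\max\{z_i(n+1),\underline h/2\}$.

**Proposition 7.** Let Assumption 6 hold, and let $r\ge s>0$ satisfy (5) strictly for some $\mu\in[0,1]$. There are a step bound, a block and a constant $C$, which may depend on the costs, with the following property. After $k$ communication rounds, the error $\max_i|x_i-x^*|$ of Algorithm 2 is at most $Ce^{-sk}$ for every sequence in $\mathcal P_\gamma$, and at most $Ce^{-rk}$ for every constant sequence in $\mathcal P_\gamma$.

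## VI. Comparison with alternative algorithms on the ring

The preceding lower bounds vary the link weights and ask for speed on a whole class of networks. The obstruction persists for a single known network with constant weights.

Let $R$ be the ring matrix of [1], with weight $1/2$ on the diagonal and $1/4$ between $i$ and $i\pm1$ modulo $N$. Choose $d$ coprime to $N$ with $|d-N/2|\le2$. One of $(N-1)/2$, $N/2-1$ and $N/2-2$ always qualifies. Let $R'$ have the same weights, with $i$ linked to $i\pm d$. Then $R'$ is the same ring with the agents in a different order.

**Theorem 8.** Let $N\ge20$ and $\Gamma\ge2$. Consider anonymous regular protocols whose gain is at most $\Gamma$ on all finite sequences in $\{R,R'\}$. The least $T$ for which one of them has $G(R,\dots,R)\le1/10$ after $T$ rounds is

$$
\Theta\Big(N+\frac{N^2}{\log\Gamma}\Big),
$$

with absolute implied constants. The upper bound is attained with gain at most $\Gamma$ on all sequences in $\mathcal P_0$.

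Thus any anonymous regular protocol that averages on the ring in $O(N)$ rounds has gain $e^{\Omega(N)}$ under some rewiring sequence. The theorem also holds if an agent sees its two neighbors' states separately and applies a differentiable rule symmetric in them, because the Jacobian then has the same form.

There are three ways to leave the scope of these bounds.

*Variables attached to links.* The ADMM implementation in [1] distinguishes its neighbors, and so does the loss-tolerant ADMM of [21]. The lifted Markov chains of [22] use directions in a similar way. Protocols of this kind are not of the form (1).

*Rules that are not differentiable at agreement.* On rings, an agent can recover its neighbors' values, as an unordered pair, from averages of the values and of their squares. The agents can therefore compute $\min_i b_i$ and $\max_i b_i$ in $O(N)$ rounds under any rewiring. Clipping a finite-time averaging rule to this range gives exact averaging on the fixed ring in $O(N)$ rounds, with gain at most $2\sqrt N$ under rewiring. So regularity cannot be dropped from Theorem 8.

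*Saturation at a known scale.* Fixed saturation thresholds can keep absolute errors bounded. They do not reduce the amplification of small errors, which is what the gain measures.

## VII. Conclusions and future works

For regular consensus-based protocols, stability under switching rules out acceleration even on networks that never change. For small gaps, memory improves the rate by at most a constant factor. We have determined this factor for connected and for intermittently connected networks, and the whole frontier in the connected case.

Our protocols use messages whose length grows as the frontier is approached. The frontier for a prescribed message length remains open, as do the corresponding questions for directed networks and random switching.

## Appendix

### A. Proof of Lemma 2

Since $P(k)\mathbb 1=\mathbb 1$, the trajectory for $\mathbf b=0$ does not depend on the matrices. By the chain rule, the state Jacobian is multiplied in round $k$ by $A_k+B_k(P(k)\otimes I)$. Here $A_k$ and $B_k$ are block diagonal and independent of the network. This proves that $W$ is multiaffine and that $W(I,\dots,I)$ is diagonal, whence $w(0,\dots,0)=1$.

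If $G<\infty$, then $\mathbf x(T)=0$ at $\mathbf b=0$, and differentiability gives $G=\|W-J\|$. The bound on $w$ follows from $w=-N(W-J)_{12}$. For anonymous protocols the diagonal blocks are identical, and expanding the product gives the last claim. ∎

### B. Proof of Lemma 3

(a) Multiaffine interpolation gives
$$w(\ell,\dots,\ell)=\sum_{\sigma\in\{0,1\}^T}w(\sigma)\,\ell^{|\sigma|}(1-\ell)^{T-|\sigma|}.$$
Apply the triangle inequality.

(b) The polynomial
$$(1+z)^Tq\Big(\frac z{1+z}\Big)=\sum_j\beta_j\binom Tjz^j$$
has modulus at most $K(1+\omega|z|)^T$. Apply Cauchy's estimate on the circle $\omega|z|=j/(T-j)$, taking limits if $j=0$ or $j=T$. This gives
$$|\beta_j|\le K\omega^j\,\frac{a_ja_{T-j}}{a_T},\qquad a_n=n!\,(e/n)^n,\quad a_0=1.$$
The sequence $a_n$ is increasing, and $a_n\le e\sqrt{n+1}$ by Stirling's bound.

(c) On a fixed network, $\mathbf v^j(T)=\binom Tj\Lambda^j(I-\Lambda)^{T-j}\mathbf v^0(0)$, so $W=q(\Lambda)$. Every $\Lambda(k)$ preserves $\mathbb 1^\perp$ and multiplies $\mathbb 1$ by $-a/(1-a)$. Hence $WJ=JW=J$.

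If $0\preceq\Lambda\preceq I$, convexity of the square in each eigencoordinate gives

$$
\|(I-\Lambda)\mathbf u+\Lambda\mathbf u'\|^2\le\langle\mathbf u,(I-\Lambda)\mathbf u\rangle+\langle\mathbf u',\Lambda\mathbf u'\rangle. \tag{6}
$$

For inputs in $\mathbb 1^\perp$, summing (6) over $j$ shows that $\sum_j\|\mathbf v^j(k)\|^2$ is nonincreasing in $k$. The Cauchy-Schwarz inequality then gives $\|W-J\|\le\|\beta\|$. ∎

### C. Proof of Theorem 4

(i) Take $w$ from (2), put $\lambda(t)=\gamma+(1-\gamma)\sin^2(t/2)$, and write
$$\varphi(t)=w(\lambda(t),\dots,\lambda(t))=\sum_{|m|\le T}c_me^{imt}.$$
The static rate bounds $\varphi$ on the real axis, so $|c_m|\le NCe^{-rT}$.

The switching rate bounds $w$ on $\{\gamma,1\}^T$. Lemma 3(a), after an affine change of variables, and (3) give
$$|\varphi(t)|\le NCe^{-sT}\cosh^T(\operatorname{Im}t).$$
Shift the contour in the integral for $c_m$ and optimize its height. By (4),
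$$|c_m|\le NCe^{-sT-TH(|m|/T)}.$$

Since $\lambda(i\eta)=0$, we have $\varphi(i\eta)=1$. Consequently
$$
1\le\sum_m|c_m|e^{|m|\eta}
\le(2T+1)NC\exp\Big(T\max_{\mu\in[0,1]}\min\{\mu\eta-r,\ \mu\eta-H(\mu)-s\}\Big).
$$
Letting $T\to\infty$ shows that the maximum is nonnegative.

(ii) Take $a=\gamma$ and $m=\lfloor\mu T\rfloor$, and define $q$ by
$$q(\sin^2(t/2))=\frac{\cos mt}{\cosh m\eta}.$$
Setting $t=i\eta$ gives $q(-\gamma/(1-\gamma))=1$, as Algorithm 1 requires. On a fixed network, $\|W-J\|\le2e^{-m\eta}$.

By (4), $|\cos mt|\le e^{m|\operatorname{Im}t|}\le e^{TH(m/T)}\cosh^T(\operatorname{Im}t)$. Lemma 3(b), with $\omega=1$, and Lemma 3(c) therefore give
$$\|W-J\|\le2e(T+1)\,e^{-m\eta+TH(m/T)}$$
for every sequence in $\mathcal P_\gamma$.

As $T\to\infty$, these two bounds are $o(e^{-rT})$ and $o(e^{-sT})$ respectively. Fix a large $T$, feed each block's output into the next block, and hold the output constant during a block. ∎

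### D. Proof of Theorem 5(i)

Assume $r>0$. We write $K_T$ for factors $e^{o(T)}$ that may change from line to line.

Let $\varphi(t)$ be the diagonal of (2) at $\lambda=\sin^2(t/2)$. Then $\varphi(0)=1$, and $|\varphi(t)|\le K_Te^{-rT}$ for real $t$ with $2\theta\le|t|\le\pi$. Lemma 3(a) gives $|\varphi(t+iy)|\le K_Te^{Ty^2/2}$ for all real $t,y$.

Put $\psi(t)=\varphi(t)e^{-rTt^2/\pi^2}$ and $\sigma=1+2r/\pi^2$. Then
$$
|\psi(t+iy)|\le K_Te^{\sigma Ty^2/2-rTt^2/\pi^2},\qquad
\int_{|t|\ge2\theta}|\psi(t)|\,dt\le K_Te^{-rT}.
$$
Define
$$
\Psi(\mu)=\int_{\mathbb R}\psi(t)e^{-iT\mu t}dt,\qquad
F(\mu)=\int_{-2\theta}^{2\theta}\psi(t)e^{-iT\mu t}dt.
$$
For real $\mu$, shifting the contour to height $-\mu/\sigma$ gives $|\Psi(\mu)|\le K_Te^{-T\mu^2/(2\sigma)}$. Also $|\Psi-F|\le K_Te^{-rT}$. Hence, on the real axis,
$$|F|\le K_Te^{-T\Omega},\qquad \Omega(\mu)=\min\{\mu^2/(2\sigma),\,r\}.$$

The function $F$ is entire, and $F(\mu)e^{\pm2i\theta T\mu}$ is bounded in the upper and lower half-plane respectively. The logarithm of the modulus of a bounded analytic function is at most the Poisson integral of its boundary values. Let $V$ be the Poisson extension of $\Omega$ to both half-planes. We obtain
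$$\log|F(\mu)|\le\log K_T+T\,U(\mu),\qquad U(\mu)=2\theta|\operatorname{Im}\mu|-V(\mu),$$
where $U$ is continuous on $\mathbb C$ and independent of $T$.

Fatou's lemma gives $\liminf_{\rho\to0}V(\rho e^{i\alpha})/\rho\ge D|\sin\alpha|$, where
$$D=\frac1\pi\int_{\mathbb R}\frac{\Omega(\mu)}{\mu^2}\,d\mu=\frac2\pi\sqrt{\frac{2r}\sigma}.$$

Suppose $D>2\theta$. By Fatou's lemma again, $U$ has negative mean on some circle centered at zero. By continuity, the mean stays below a negative constant when the center moves slightly. Since $\log|F|$ is subharmonic, $|F|\le K_Te^{-cT}$ on a fixed real neighborhood of zero, for some $c>0$.

Outside that neighborhood $\Omega$ is bounded away from zero. After decreasing $c$, we therefore have
$$|\Psi(\mu)|\le K_T\min\{e^{-cT},\,e^{-T\mu^2/(2\sigma)}\}\qquad(\mu\in\mathbb R).$$
Fourier inversion now gives $1=\psi(0)=\frac T{2\pi}\int\Psi\to0$, a contradiction. Thus $D\le2\theta$, which reads $2r\le\pi^2\theta^2+2r\theta^2$. ∎

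### E. Proof of Theorem 5(ii)

Fix $\delta>0$ with $c_0<\frac{\pi^2}2(1+\delta)^{-5}$.

*Step 1: a window.* We construct $A>0$ and an even entire function $F$, of exponential type at most $\varsigma=(1+\delta)4A/\pi$, such that

$$
F(0)=1,\qquad 0\le F(x)\le\min\big\{x^{-2},\,e^{-A\min(x^2,1)}\big\}\quad(x\in\mathbb R). \tag{7}
$$

Let $k_\alpha(x)=\alpha-\sqrt{(\alpha^2-x^2)_+}$. The substitution $u=\alpha^2$ and a beta integral give
$$
\min(x^2,1)=\int_0^1k_\alpha(x)\,d\nu(\alpha),\qquad
d\nu=\frac4\pi\frac{\alpha\,d\alpha}{\sqrt{1-\alpha^2}}.
$$
The measure $\nu$ has mass $4/\pi$. The ratio $k_\alpha(x)/x^2$ extends continuously to $0<\alpha\le1$, $|x|\le1$, and it is bounded by the $\nu$-integrable function $1/\alpha$. Discard small $\alpha$, take Riemann sums, and rescale slightly. This produces finitely many $\alpha_i\in(0,1]$ and $\nu_i>0$ with
$$
\sum_i\nu_ik_{\alpha_i}(x)\ge\min(x^2,1)\quad(x\in\mathbb R),\qquad \sum_i\nu_i\le(1+\delta/2)\frac4\pi.
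$$

Define $n_i>0$ by $2\log\cosh(n_i\alpha_i)=A\nu_i\alpha_i$, and put
$$
F(x)=\Big(\frac{\sin x}x\Big)^2\prod_i\bigg(\frac{\cosh\big(n_i\sqrt{\alpha_i^2-x^2}\big)}{\cosh(n_i\alpha_i)}\bigg)^2.
$$
The $i$-th factor of the product is at most $e^{-A\nu_ik_{\alpha_i}(x)}$. For $|x|\le\alpha_i$ this follows from convexity of $\log\cosh$, and otherwise from $|\cos|\le1$. Hence (7) holds. The type is at most $2+2\sum_in_i=A\sum_i\nu_i+O(1)$, which is at most $\varsigma$ for large $A$. Fix such an $A$.

*Step 2: a polynomial.* For a large integer $n$, put
$$M=\frac{n\varsigma}{2\theta},\qquad v=\frac{M^2}{2An}.$$
Let $X$ be a random integer in $[-M,M]$, with probabilities proportional to $F(m/M)^n$. Define the polynomial $p$ by $p(\sin^2(t/2))=\mathbb E\cos(Xt)$. Then $p(0)=1$ and $\deg p\le M$.

The function $F(x/M)^n$ is integrable and has type at most $2\theta$. By the Paley-Wiener theorem its Fourier transform vanishes outside $(-2\theta,2\theta)$. Poisson summation gives $\sum_{m\in\mathbb Z}F(m/M)^n\cos mt=0$ for $2\theta\le|t|\le\pi$. The normalizing constant of $X$ is at least one, so (7) yields

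$$
\max_{[\gamma,1]}|p|\le\sum_{|m|>M}F(m/M)^n=O(M)\,e^{-An}. \tag{8}
$$

We next bound the growth of $p$. By (7), $F(x)=1-A'x^2+O(x^4)$ with $A'\ge A$. In the variable $Y=X/\sqrt v$, the weights converge to $e^{-A'y^2/(2A)}$ and are dominated by $e^{-y^2/2}$, on a grid whose mesh tends to zero. Hence $\mathbb E\cosh(uY)\le Ce^{u^2/2}$ for real $u$. Moreover $\mathbb E\cosh(uY)\to e^{Au^2/(2A')}$ locally uniformly on $\mathbb C$.

It follows that, for large $n$,
$$\mathbb E\cosh(uY)\le e^{(1+\delta)u^2/2}\qquad(u\in\mathbb R).$$
For large $|u|$ this follows from the first bound. For bounded $u$ it follows from uniform convergence of $(\mathbb E\cosh(uY)-1)/u^2$.

Choose $y_0>0$, depending only on $\delta$, such that $\log\cosh y\ge y^2/(2+2\delta)$ for $|y|\le y_0$. Since $M/v\le\pi\theta$, for small $\gamma$ we have $M/v\le(\log\cosh y_0)/y_0<1$. With $\tau_1=\lceil(1+\delta)^2v\rceil$, we obtain
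$$\mathbb E\cosh(Xy)\le\cosh^{\tau_1}y\qquad(y\in\mathbb R).$$
For $|y|\le y_0$ this is the previous estimate. For $|y|\ge y_0$ it follows from $\mathbb E\cosh(Xy)\le e^{M|y|}$ and convexity of $\log\cosh$.

Put $\tau=\tau_1+\lceil\delta\tau_1\rceil$, $\omega=\tau_1/\tau<1$ and $q(\ell)=p(\ell)(1-\ell)^{\tau-\tau_1}$. Then $q(0)=1$ and $\deg q\le\tau$. By (3) and the weighted arithmetic-geometric mean inequality,

$$
|q(\ell)|\le(|1-\ell|+\omega|\ell|)^\tau\qquad(\ell\in\mathbb C). \tag{9}
$$

As $n\to\infty$, $An/\tau\to\frac{\pi^2}2\theta^2(1+\delta)^{-5}>c_0\gamma$. By (8), we may fix $n$ so that $|q|\le e^{-c_0\gamma\tau}$ on $[\gamma,1]$.

*Step 3: a nonexpansive block.* Run Algorithm 1 with $a=0$, the polynomial $q^h$ and $T=h\tau$, where $h$ is a large integer. The static rate is $c_0\gamma$ for every $h$.

Let $Q(z)=(1+z)^\tau q(z/(1+z))=1+\tau\zeta z+\cdots$. By (9), $|\zeta|\le\omega$. For fixed $j$, the coefficient of $z^j$ in $Q^h$ is $\binom hj(\tau\zeta)^j+O(h^{j-1})$. Hence $\beta_j\to\zeta^j$ as $h\to\infty$.

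Fix $\kappa\in(\omega,1)$ and put $\epsilon_j=(\beta_j-\zeta^j)/\kappa^j$ for $1\le j\le T$. Lemma 3(b) and dominated convergence give $\|\epsilon\|\to0$. In the next estimates, constants depend only on $\kappa$.

Write $|\mathbf u|_k^2=\langle\mathbf u,L(k)\mathbf u\rangle$. For lists of vectors, norms and seminorms are defined by summing squares. The vector $\mathbf u=\sum_j\zeta^j\mathbf v^j$ starts at the input $\mathbf x$ and satisfies $\mathbf u(k)=(I-(1-\zeta)L(k))\mathbf u(k-1)$. By (6),
$$
\|\mathbf u(T)\|^2\le\|\mathbf x\|^2-(1-\zeta^2)\Delta,\qquad \Delta=\sum_{k=1}^T|\mathbf u(k-1)|_k^2.
$$

Let $E^0=\mathbf v^0-\mathbf u$ and $E^j=\kappa^j\mathbf v^j$ for $j\ge1$. The list $E$ starts at zero. In round $k$ it becomes $(I-L(k))E+L(k)Z$, where
$$Z=\big(-\zeta\mathbf u,\ \kappa E^0+\kappa\mathbf u,\ \kappa E^1,\ \kappa E^2,\dots\big),\qquad |Z|_k\le\kappa|E|_k+2|\mathbf u|_k.$$
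By (6), the increment of $\|E\|^2$ is at most $|Z|_k^2-|E|_k^2\le-c|E|_k^2+C|\mathbf u|_k^2$. Summing over $k$ gives

$$
\|E(T)\|^2+\sum_k|E(k-1)|_k^2\le C\Delta. \tag{10}
$$

The output is $\mathbf u(T)+\mathbf e(T)$, where $\mathbf e=\sum_{j\ge1}\epsilon_jE^j$. Each of the three terms in the increment of $\langle\mathbf u,\mathbf e\rangle$ contains $L(k)$ or $L(k)^2$. Since $L(k)^2\preceq L(k)$, this increment has modulus at most $C\|\epsilon\|\,|\mathbf u|_k(|E|_k+|\mathbf u|_k)$. By (10) and $\mathbf e(0)=0$,
$$|\langle\mathbf u(T),\mathbf e(T)\rangle|\le C\|\epsilon\|\Delta,\qquad\|\mathbf e(T)\|^2\le C\|\epsilon\|^2\Delta.$$
For $h$ large enough we conclude that, for every sequence in $\mathcal P_0$,

$$
\|W\mathbf x\|^2\le\|\mathbf x\|^2-\tfrac12(1-\zeta^2)\Delta. \tag{11}
$$

Applied on $\mathbb 1^\perp$, this shows that the output error is nonincreasing.

Finally, fix $h$ and consider $\lceil B/T\rceil$ consecutive blocks starting from $\mathbf x\in\mathbb 1^\perp$. Let $\Delta'$ be the sum of their values of $\Delta$. Each step of $\mathbf u$ has norm at most $2|\mathbf u|_k$, and each final correction $\mathbf e(T)$ has norm $O(\sqrt{\Delta'})$. So all the vectors $\mathbf u$ in these blocks lie within $O(\sqrt{\Delta'})$ of $\mathbf x$, with constants now depending on $B$ and $T$. The connectivity hypothesis gives $c\|\mathbf x\|^2\le\sum_k|\mathbf x|_k^2=O(\Delta')$. By (11), these blocks contract $\mathbf x$ by a fixed factor. ∎

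### F. Proof of Proposition 7

Let $\mathcal N(x)=x-\bar f'(x)/\bar f''(x)$. Choose $\delta\le1$ so that $|\mathcal N(x)-x^*|\le|x-x^*|/2$ whenever $|x-x^*|\le\delta\overline h/\underline h$. At larger distances, the Newton step points toward $x^*$ and is longer than $\delta$. So a Newton step clipped to length $\delta$ turns an error $e$ into at most $\max\{e-\delta,e/2\}$.

Suppose $\|W_n-J\|\le\varrho$ for all $n$, with $\varrho>0$ small. The constants $C,C_1,C_2$ below depend only on the costs and on $N$. Put $e(n)=\max_i|x_i(n)-x^*|$. Since $JW_n=J$, the means of $\mathbf y(n+1)$ and $\mathbf z(n+1)$ equal those of $\mathbf g(\mathbf x(n))$ and $\mathbf h(\mathbf x(n))$.

As long as $e\le|x^*|+1$, the increments in lines 3 and 4 are bounded. The disagreements of $\mathbf y$ and $\mathbf z$ are then at most $C\varrho$. Thus $z_i\ge\underline h/2$ after every block, and each target $y_i/z_i$ lies within $C\varrho$ of the ratio of the two means.

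The update in line 5 is the median of $x_i-\delta$, the target, and $x_i+\delta$. It is 1-Lipschitz in the maximum norm of $x_i$ and the target. By induction the $x_i$ differ by at most $C\varrho$, so each target is within $C_1\varrho$ of $\mathcal N(x_i)$. Hence
$$e(n+1)\le\max\{e(n)-\delta,\ e(n)/2\}+C_1\varrho.$$
If $C_1\varrho\le\delta/20$, the bound $e\le|x^*|+1$ persists. After a number of blocks independent of the sequence, $e\le3C_1\varrho$ and the clipping is inactive.

Put $\mathbf u=\mathbf y-x^*\mathbf z$. It tracks the signals $g_i-x^*h_i$, which satisfy
$$g_i(x)-x^*h_i(x)=-f_i'(x^*)+O(|x-x^*|^2).$$
Since $\sum_if_i'(x^*)=0$, the mean of $\mathbf u(n+1)$ is $O(e(n)^2)$. Let $D(n)=\|(I-J)\mathbf u(n)\|$. Once clipping is inactive, $x_i-x^*=u_i/z_i$, and therefore
$$D(n+1)\le\varrho\big(D(n)+Ce(n)^2+Ce(n-1)^2\big),\qquad e(n+1)\le C\big(e(n)^2+D(n+1)\big).$$
So $S=D+e$ satisfies
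$$S(n+1)\le C_2\big(\varrho S(n)+S(n)^2+S(n-1)^2\big).$$

We already know that $S=O(\varrho)$ eventually. For small $\varrho$, the recursion therefore gives $S\to0$, uniformly over the sequences. Once two consecutive values are small enough, induction gives $S(n)=O\big((2C_2\varrho)^n\big)$.

Now use the blocks of Appendix C. They have $\varrho=o(e^{-sT})$ under switching and $\varrho=o(e^{-rT})$ on fixed networks. A large $T$ absorbs the factor $2C_2$ in both cases. ∎

### G. Proof of Theorem 8

*Lower bound.* We may assume $T\le N^2$. The vector $(\cos(2\pi j/N))_j$ lies in $\mathbb 1^\perp$. It is an eigenvector of both $I-R$ and $I-R'$, with eigenvalues
$$\lambda_0=\sin^2(\pi/N),\qquad\lambda_1=\sin^2(\pi d/N).$$
These satisfy $\varepsilon:=\lambda_0+1-\lambda_1\le5\pi^2/N^2$.

By the last claim of Lemma 2, the Jacobian on the fixed ring is $W=p(I-R)$, where $p$ is the diagonal of a multiaffine function bounded by $\Gamma$ on $\{\lambda_0,\lambda_1\}^T$. Lemma 3(a) gives
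$$
|p(\lambda)|\le\Gamma\Big(\frac{|\lambda-\lambda_0|+|\lambda-\lambda_1|}{\lambda_1-\lambda_0}\Big)^T
\le\Gamma\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^T(|\lambda|+|1-\lambda|)^T.
$$
Thus $\varphi(t)=p(\sin^2(t/2))=\sum_{|m|\le T}c_me^{imt}$ satisfies $|\varphi(t+iy)|\le C_1\Gamma e^{Ty^2/2}$, with an absolute constant $C_1$. Since $I-R$ is the circulant with symbol $\sin^2(t/2)$, we have $W_{ij}=\sum_{h\in\mathbb Z}c_{j-i+hN}$.

Let $n=\lfloor N/4\rfloor$, $\mathcal A=\{1,\dots,n\}$ and $\mathcal B=\mathcal A+\lfloor N/2\rfloor$. Test $W-J$ on the indicators of these sets. Since $n/N\ge1/5$ and $\|W-J\|\le1/10$,

$$
\frac1{10}\le\frac1n\sum_{h\in\mathbb Z}\ \sum_{i\in\mathcal A,\ j\in\mathcal B+hN}c_{j-i}. \tag{12}
$$

On each side of $\mathcal A$, the translates of $\mathcal B$ lie at distances at least $N/4+hN$, for $h=0,1,\dots$. In particular, (12) forces $T\ge N/4$.

Consider a translate at distance $D$ to the right. The left side is symmetric. Convolution with $(c_me^{my})$ has norm $\sup_t|\varphi(t-iy)|$ on $\ell^2(\mathbb Z)$. Write $c_{j-i}=(c_{j-i}e^{y(j-i)})\,e^{y(i-n)}e^{-y(j-n)}$ and take $y=D/T$. The translate then contributes at most
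$$C_1\Gamma e^{Ty^2/2-yD}=C_1\Gamma e^{-D^2/(2T)}$$
to the right side of (12). Summing over the translates and using $T\le N^2$ gives $1/10\le C_2\Gamma e^{-N^2/(32T)}$, with $C_2$ absolute. Hence $T=\Omega(N^2/\log\Gamma)$.

*Upper bound.* For $\Gamma<16$, ordinary consensus takes $O(N^2)$ rounds and has gain at most one. For $\Gamma\ge16$, define
$$
p(\sin^2(t/2))=\frac1N\sum_{-N/2<m\le N/2}\cos mt,\qquad
\tau=\Big\lceil\frac N2+\frac{N^2}{2\log\Gamma}\Big\rceil.
$$
Then $p(0)=1$, and $p$ vanishes at every nonzero eigenvalue of $I-R$. By (3), (4) and $H(\mu)\le\mu^2$,
$$|p(\ell)|\le e^{N^2/(4\tau)}(|1-\ell|+|\ell|)^\tau\le\sqrt\Gamma\,(|1-\ell|+|\ell|)^\tau.$$
So $q(\ell)=p(\ell)(1-\ell)^\tau$ satisfies the hypothesis of Lemma 3(b) with $T=2\tau$, $\omega=1/2$ and $K=\sqrt\Gamma$.

Run one block with $a=0$, reporting $\mathbf b$ until it ends and its output afterwards. On the fixed ring this returns the exact average. On every sequence in $\mathcal P_0$, the gain is at most $\frac{4e}3\sqrt\Gamma\le\Gamma$. ∎
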